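\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On optimal rates for making composite gradients small,\\
in every $\ell_p$ norm with $p\geq2$ and for every curvature spectrum}
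\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For composite convex optimization, Chen and Zhang obtained the rate $k^{-3}$ for the squared norm of the proximal gradient mapping, together with $k^{-2}$ for the function value. The optimal Euclidean rate is known to be $k^{-4}$. Under the same assumptions, we construct a method that keeps the rates $k^{-2}$ and $k^{-4}$ and returns a subgradient whose squared $\ell_p$ norm decays as $k^{-5+2/p}$, for all $p\in[2,\infty]$ at once. It also replaces the smoothness constant by a quantity that decays with the spectrum of an unknown curvature matrix. A lower bound shows that the resulting oracle complexity is optimal among deterministic methods, up to absolute constants, for every such $p$ and every spectrum.
\end{abstract}

\section{Introduction}
A first-order method is usually stopped when its optimality conditions hold up to a tolerance. The size of the residual is therefore a natural measure of progress, as advocated by Nesterov \cite{Nes12}. For the sum $\varphi=f+g$ of an $L$-smooth convex function and a closed convex function, the residual is a subgradient of $\varphi$ or the proximal gradient mapping $\cG$. Extending the potential functions of \cite{DW22}, Chen and Zhang \cite[Theorem 4.2]{CZ22} proved that one accelerated scheme satisfies, for all $k$,
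\begin{equation}\label{eq:CZ}
\varphi(y^k)-\bar\varphi=O\Big(\frac{LR^2}{k^2}\Big),\qquad
\min_{i\leq k}\|\cG(x^i,1/L)\|^2=O\Big(\frac{L^2R^2}{k^3}\Big),
\end{equation}
where $\bar\varphi$ is the optimal value and $R$ is the initial distance to the minimizers.

The best known order in the second bound is $L^2R^2/k^4$. It is attained by following an accelerated method with OGM-G \cite{KF21} when $g=0$, or with FISTA-G \cite{LPR21} in general. Accumulative regularization \cite{LOZ23} also attains it. This order is optimal for the Euclidean norm in high dimension \cite{Nem92}, and recent work has improved the constant \cite{BA25,KRD26}. The lower bound leaves two questions open. Can the individual coordinates of the residual, which many stopping tests examine, be reduced faster than its Euclidean norm? And can one do better when $f$ is strongly curved in only some of the directions?

In this paper, we answer both questions and determine the optimal rates. Suppose that the curvature of $f$ is bounded by an unknown matrix $H$ with eigenvalues $L=L_1\geq\dots\geq L_n$; the choice $H=LI$ is always allowed. Let $\Delta$ be the initial gap in function value, and put
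\begin{equation}\label{eq:Lam}
\Lambda_k:=\max_{1\leq j\leq n}\big(e^{-k}L_1\cdots L_j\big)^{1/j}\leq L,\qquad
\eps_k:=\min\Big\{\frac{\Lambda_kR}{k^2},\frac{\sqrt{\Lambda_k\Delta}}{k}\Big\}.
\end{equation}
For $p\in[2,\infty]$, we prove that the deterministic oracle complexity of finding $y$ and $s\in\partial\varphi(y)$ with $\|s\|_p\leq\eps$ is, up to absolute constants,
\begin{equation}\label{eq:Np}
N_p(\eps):=\min\{k\geq1:\ k^{1/p-1/2}\eps_k\leq\eps\}.
\end{equation}
A version of the method that needs neither a tolerance nor a horizon strengthens \eqref{eq:CZ} directly. After $k$ oracle calls it holds $y^k$ and $s^k\in\partial\varphi(y^k)$ with
\begin{equation}\label{eq:intro}
\varphi(y^k)-\bar\varphi=O\Big(\frac{\bar LR^2}{k^2}\Big),\quad
\|\cG(y^k,1/L)\|^2\leq\|s^k\|^2=O\Big(\frac{\bar L^2R^2}{k^4}\Big),\quad
\|s^k\|_\infty^2=O\Big(\frac{\bar L^2R^2}{k^5}\Big),
\end{equation}
where $\bar L=\min\{L,\tr H/k\}$. If $g$ is separable, as for the Lasso or box constraints, the last bound also holds for $\cG(y^k,1/L)$. Under a trace bound, the three exponents become $3$, $6$ and $7$. These results count evaluations of $(f,\nabla f)$. Between evaluations our method solves auxiliary convex programs, so its iterations are much more expensive than those of \cite{CZ22}.

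Three lines of work are close to ours. First, small gradients in $\ell_p$ geometries are studied in \cite{DG24,YY26,PSMZP26}. There, smoothness and distance are measured in the norm dual to the one used for the gradient, and the exponent for the squared norm is at most $4$. We keep the Euclidean assumptions. Second, \cite{MBGM26,Log26} show that a mismatch of norms speeds up the convergence of function values, to nearly $k^{-3}$ on the $\ell_1$ ball under Euclidean smoothness. The exponent $5$ in \eqref{eq:intro} comes from the same geometric effect. Third, spectral decay is classically exploited by conjugate gradients \cite{AL86}, and in \cite{Liu23} for quadratics and for functions with Lipschitz Hessians. For $H=LI$, Obozov and Gasnikov \cite{OG26} determine the complexity of reducing function values in every dimension. Their steps, like ours, give either a descent or a cut with a margin. To our knowledge, neither the exponents for $p>2$ nor the spectral bound for $p=2$ was known for the present problem. Our main tool is a potential function that can be carried from one regularized subproblem to the next, which avoids any logarithmic loss.

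Section 2 fixes the setting. Section 3 introduces the potential function and proves two properties of it. Section 4 contains the method, its rates and the lower bound, and Section 5 lists some open questions.

\section{Preliminaries}
We work in $\RR^n$ with the Euclidean norm $\|\cdot\|$ and the $\ell_p$ norms $\|\cdot\|_p$. For a matrix $M\succeq0$ we write $\|u\|_M^2:=\ip{Mu}{u}$. Logarithms are natural and $\log_+:=\max\{0,\log\}$. The symbol $O(\cdot)$ hides only absolute constants.

\subsection{The composite model}
We consider the problem of minimizing $\varphi:=f+g$ from an initial point $x^0$. Let $\bar\varphi:=\inf\varphi$ and $\Delta:=\varphi(x^0)-\bar\varphi$. Let $R$ be the distance from $x^0$ to the set of minimizers, with $R=\infty$ if this set is empty. When $R<\infty$, $x^*$ denotes the minimizer closest to $x^0$.

\begin{assumption}\label{ass}
The data satisfy the following conditions.
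\begin{enumerate}
\item[(A)] $f$ is convex and differentiable, and there is a matrix $H\succeq0$ with eigenvalues $L=L_1\geq\dots\geq L_n$, $L>0$, such that
\[
f(y)\leq f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12\|y-x\|_H^2\qquad\text{for all }x,y\in\RR^n.
\]
\item[(B)] $g$ is proper, closed and convex.
\item[(C)] At least one of $R$ and $\Delta$ is finite.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. Taking $H=LI$ shows that it covers the model of \cite{CZ22}. A method is given $x^0$, $L$ and $g$, and an \emph{oracle call} at $x$ returns $f(x)$ and $\nabla f(x)$. Our method does not know $H$, $R$ or $\Delta$, so its bounds hold for every admissible $H$ at once. The definition \eqref{eq:Lam} gives
\begin{equation}\label{eq:Lamprop}
\sum_{i=1}^n\log_+\frac{L_i}{\Lambda_k}=k,\qquad \Lambda_k\geq e^{-k}L.
\end{equation}

\subsection{The proximal gradient mapping}
For $t>0$, the proximal gradient mapping is $\cG(x,t):=t^{-1}\big(x-\prox_{tg}(x-t\nabla f(x))\big)$. If $s\in\partial\varphi(y)$, then $y=\prox_{tg}(y-t\nabla f(y)+ts)$. The proximal mapping is nonexpansive, and it is so in each coordinate when $g$ is separable. Hence
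\begin{equation}\label{eq:Gs}
\|\cG(y,t)\|\leq\|s\|,\qquad\text{and}\qquad\|\cG(y,t)\|_p\leq\|s\|_p\ \text{ if $g$ is separable}.
\end{equation}
It therefore suffices to find small subgradients. We use the descent inequality of \cite{BT09} and the norm monotonicity established in the proof of \cite[Theorem 3.1]{CZ22}.

\begin{fact}\label{fact}
Let $G=\cG(x,1/L)$, $x^+=x-G/L$ and $s=G+\nabla f(x^+)-\nabla f(x)$. Then $s\in\partial\varphi(x^+)$, $\|s\|\leq\|G\|$, and
\[
\varphi(u)\geq\varphi(x^+)+\ip{G}{u-x}+\tfrac1{2L}\|G\|^2\qquad\text{for all }u.
\]
\end{fact}
Taking $u=x$ and $u=x^*$ yields
\begin{equation}\label{eq:pg}
\|G\|^2\leq2L(\varphi(x)-\varphi(x^+)),\qquad\|G\|\leq2L\|x-x^*\|,\qquad\|x^+-x^*\|\leq\|x-x^*\|.
\end{equation}

\subsection{A pair of dual norms}
Fix a parameter $\kappa\geq1$. The norms
\[
\tn{u}:=\min_{u'+u''=u}\big\{\|u'\|+\kappa^{-1/2}\|u''\|_1\big\},\qquad
\tn{s}_*:=\max\big\{\|s\|,\sqrt\kappa\,\|s\|_\infty\big\}
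\]
are dual to each other, and they satisfy $\tn u\leq\|u\|$ and $\tn s_*\leq\sqrt\kappa\|s\|$. Since $\|s\|_p\leq\|s\|^{2/p}\|s\|_\infty^{1-2/p}$, we have
\begin{equation}\label{eq:interp}
\|s\|_p\leq\kappa^{1/p-1/2}\tn s_*\qquad\text{for all }p\in[2,\infty].
\end{equation}

\section{A potential function and its properties}
We begin with two lemmas on proximal gradient steps in a variable metric, which are proved in the Appendix. We then define the potential function and establish the two properties on which the analysis rests.

\subsection{Basic lemmas}
Let $h:\RR^n\to\RR$ be convex, let $\psi:=\varphi+h$, and let $B\succ0$. Given $x$, define
\begin{equation}\label{eq:step}
x^+:=\arg\min_u\big\{\ip{\nabla f(x)}{u}+g(u)+h(u)+\tfrac12\|u-x\|_B^2\big\},\qquad G:=B(x-x^+).
\end{equation}
By optimality there is $s^+\in\partial g(x^+)$ with $G-\nabla f(x)-s^+\in\partial h(x^+)$. The function
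\begin{equation}\label{eq:ell}
\ell(u):=f(x)+\ip{\nabla f(x)}{u-x}+g(x^+)+\ip{s^+}{u-x^+}
\end{equation}
is an affine minorant of $\varphi$. The first lemma describes the two outcomes of the test
\begin{equation}\label{eq:test}
f(x^+)\leq f(x)+\ip{\nabla f(x)}{x^+-x}+\tfrac12\|x^+-x\|_B^2.
\end{equation}

\begin{lemma}\label{lem:step}
If \eqref{eq:test} holds, then
\begin{equation}\label{eq:descent}
(\ell+h)(u)\geq\psi(x^+)+\ip{G}{u-x}+\tfrac12\|G\|_{B^{-1}}^2\qquad\text{for all }u.
\end{equation}
If \eqref{eq:test} fails, then the vector
\begin{equation}\label{eq:secant}
w:=\frac{\nabla f(x^+)-\nabla f(x)}{\ip{\nabla f(x^+)-\nabla f(x)}{x^+-x}^{1/2}}
\end{equation}
is well defined and $\det(B+ww^\top)\geq\frac32\det B$.
\end{lemma}

The matrix $ww^\top$ is the positive term of the BFGS update, and determinants are a standard way to track such updates \cite{BN89}. For $W\succeq0$ and $\lambda>0$, put
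\[
r_W(\lambda):=\tr\big(W(W+\lambda I)^{-1}\big),\qquad E_W(\lambda):=\log\det(I+W/\lambda).
\]

\begin{lemma}\label{lem:W}
Both quantities are nondecreasing in $W$ and nonincreasing in $\lambda$. Moreover:
\begin{enumerate}
\item[(i)] $r_{W+ww^\top}(\lambda)\leq r_W(\lambda)+1$ for every $w$, and $r_W(\lambda/2)\leq2r_W(\lambda)$;
\item[(ii)] $E_W(\lambda)\leq E_W(\lambda')+r_W(\lambda)\log_+(\lambda'/\lambda)$ for every $\lambda'>0$, and $\sum_{i\geq0}r_W(2^i\lambda)\leq2E_W(\lambda)$;
\item[(iii)] if $W$ is a sum of at most $S$ matrices $ww^\top$ with $w$ of the form \eqref{eq:secant}, then $E_W(\Lambda_N/\gamma)\leq N+\gamma S$ for all $N\geq1$ and $\gamma>0$.
\end{enumerate}
\end{lemma}

\subsection{Cuts and dilations}
To handle both parts of the norm $\tn\cdot$, we lift $\RR^n$ to $\RR^{3n}$. Let $\Pi:=3^{-1/2}[\,I,\ I,\ -I\,]$, so that $\Pi\Pi^\top=I$. For $\xi\in\RR^{3n}$ and a $3n\times3n$ matrix $\Sigma\succ0$, set
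\[
V(\xi,\Sigma):=\sum_{i\leq n}(\xi_i^2+\Sigma_{ii}-1)+2\sum_{i>n}(\xi_i-1),\qquad
\Phi(\xi,\Sigma):=V(\xi,\Sigma)-\log\det\Sigma.
\]

\begin{definition}\label{def:P}
Let $K\subset\RR^n$ be nonempty, compact and convex, let $0\prec\Gamma\preceq I$, and let $\cA\subset\RR^n$ be finite. The potential $\cP(K,\Gamma,\cA)$ is the minimum of $\Phi(\xi,\Sigma)$ subject to
\begin{align}
\sqrt{\Sigma_{ii}}&\leq\xi_i&&(i>n),\label{eq:c1}\\
\ip{a}{\Pi\xi}+\|\Pi^\top a\|_\Sigma&\leq\max_{b\in K}\ip ab+\|a\|_\Gamma&&(a\in\cA).\label{eq:c2}
\end{align}
\end{definition}

Every constraint has the form $\ip e\xi+\|e\|_\Sigma\leq\eta$, which says that the ellipsoid with center $\xi$ and shape $\Sigma$ lies in a halfspace. The program is convex in $(\xi,\Sigma^{1/2})$. Its value cannot decrease when $K$ or $\Gamma$ shrinks or when $\cA$ grows.

\begin{lemma}\label{lem:range}
Let $\omega(b):=3\tn b^2+4\sqrt\kappa\,\tn b$. The minimum in Definition \ref{def:P} is attained, and
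\[
0\leq\cP(K,\Gamma,\cA)\leq\omega(b)-\log\det\Gamma\qquad\text{for every }b\in K.
\]
\end{lemma}
\begin{proof}
Given $b$, take an optimal splitting $b=b'+b''$ in the definition of $\tn b$. Put $\hat b:=\sqrt3\,(b',b''_+,b''_-)$, where $b''_\pm\geq0$ are the positive and negative parts of $b''$. Then
\begin{equation}\label{eq:lift}
\Pi\hat b=b,\qquad\sum_{i\leq n}\hat b_i^2+2\sum_{i>n}\hat b_i\leq\omega(b).
\end{equation}
Let $\xi^\circ:=(0,\mathbf 1,\mathbf 1)$ and $\hat\Gamma:=I-\Pi^\top(I-\Gamma)\Pi$. We have $\Pi\xi^\circ=0$ and $\Pi\hat\Gamma\Pi^\top=\Gamma$, and the eigenvalues of $\hat\Gamma$ are those of $\Gamma$ together with $2n$ ones. So for $b\in K$ the pair $(\xi^\circ+\hat b,\hat\Gamma)$ is feasible, and it gives the upper bound. Every feasible pair satisfies
\begin{equation}\label{eq:Vlow}
V(\xi,\Sigma)\geq2\sum_{i=1}^{3n}\big(\sqrt{\Sigma_{ii}}-1\big)\geq\sum_{i=1}^{3n}\log\Sigma_{ii}\geq\log\det\Sigma,
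\end{equation}
so $\Phi\geq0$. The same inequalities show that a bound on $\Phi$ bounds $\xi$, $\Sigma$ and $1/\det\Sigma$. Hence the minimum is attained.
\end{proof}

The first property says that a cut with a margin raises the potential by a constant.

\begin{theorem}[Gain from a cut]\label{th:cut}
Let $(\xi,\Sigma)$ attain $\cP(K,\Gamma,\cA)$. Suppose that $a\neq0$ and that a nonempty compact convex set $K^+\subseteq K$ satisfies $\ip a{\Pi\xi-b}\geq\|a\|_\Gamma$ for all $b\in K^+$. Then
\[
\cP(K^+,\Gamma,\cA\cup\{a\})\geq\cP(K,\Gamma,\cA)+\tfrac15.
\]
\end{theorem}
\begin{proof}
Let $(\xi',\Sigma')$ attain the new minimum, and put $d:=\xi'-\xi$ and $\bar\xi:=(\xi+\xi')/2$. The pair $(\xi',\Sigma')$ satisfies the old constraints. The new constraint gives $\|\Pi^\top a\|_{\Sigma'}\leq-\ip{\Pi^\top a}{d}$, so $\|d\|_{(\Sigma')^{-1}}\geq1$. Write $\Sigma=UU^\top$ and $\Sigma'=UD^2U^\top$ with $D=\diag(D_i)\succ0$. We shall find $\bar\Sigma$ such that $(\bar\xi,\bar\Sigma)$ satisfies the old constraints and
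\begin{equation}\label{eq:mid}
\Phi(\bar\xi,\bar\Sigma)\leq\tfrac12\Phi(\xi,\Sigma)+\tfrac12\Phi(\xi',\Sigma')-\log\tfrac98.
\end{equation}
This suffices, because the left side is at least $\Phi(\xi,\Sigma)$ and $2\log\frac98>\frac15$.

Suppose first that some $D_i\leq\frac12$, and take $\bar\Sigma:=\frac14U(I+D)^2U^\top$. The constraints hold by the triangle inequality. By convexity, $V(\bar\xi,\bar\Sigma)$ is at most the average of $V(\xi,\Sigma)$ and $V(\xi',\Sigma')$. Finally, $\log\det\bar\Sigma$ exceeds the average of $\log\det\Sigma$ and $\log\det\Sigma'$ by $\sum_i\log\frac{(1+D_i)^2}{4D_i}\geq\log\frac98$.

Suppose now that all $D_i>\frac12$, and take $\bar\Sigma:=UDU^\top+\frac14dd^\top$. Consider an old constraint $\ip e\xi+\|e\|_\Sigma\leq\eta$. We have $\eta-\ip e{\bar\xi}\geq0$ and
\[
(\eta-\ip e{\bar\xi})^2-\tfrac14\ip ed^2=(\eta-\ip e\xi)(\eta-\ip e{\xi'})\geq\|U^\top e\|\,\|DU^\top e\|\geq\|e\|^2_{UDU^\top},
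\]
so $(\bar\xi,\bar\Sigma)$ satisfies it. Since $\bar\xi_i^2+\frac14d_i^2=\frac12(\xi_i^2+\xi_i'^2)$ and $D\preceq\frac12(I+D^2)$, the value of $V$ is again at most the average. Since $UDU^\top\preceq2\Sigma'$, the log-determinant exceeds the average by
\[
\log\big(1+\tfrac14\|d\|^2_{(UDU^\top)^{-1}}\big)\geq\log\tfrac98.
\]
This proves \eqref{eq:mid} in both cases.
\end{proof}

\begin{remark}
This argument adapts the volume inequality behind the method of inscribed ellipsoids \cite{TKE88,Kha90}. The Gaussian penalty on the first block is the one used in confidence-weighted learning \cite{CDP08}.
\end{remark}

The second property limits the loss when the set is enlarged by a constant factor. The loss is governed by a trace, which can be far smaller than the log-determinant in Lemma \ref{lem:range}.

\begin{theorem}[Loss from a dilation]\label{th:dil}
Let $0<t\leq\frac12$ and $0\prec\Gamma,\Gamma',\Gamma''\preceq I$. If $b+tK'\subseteq K$ and $t\Gamma'+(1-t)\Gamma''\preceq\Gamma$, then
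\[
\cP(K',\Gamma',\cA)\geq\cP(K,\Gamma,\cA)-2\omega(b)-2\big(1+\log\tfrac1t\big)\tr(I-\Gamma'').
\]
\end{theorem}
\begin{proof}
Let $(\xi',\Sigma')$ attain $\cP(K',\Gamma',\cA)$. With the notation of the proof of Lemma \ref{lem:range}, write $\hat\Gamma''=UU^\top$ and $\Sigma'=UD^2U^\top$ with $D=\diag(D_i)\succ0$. Put
\[
\xi:=\hat b+t\xi'+(1-t)\xi^\circ,\qquad\Sigma:=U\big(tD+(1-t)I\big)^2U^\top.
\]
Then $\|e\|_\Sigma\leq t\|e\|_{\Sigma'}+(1-t)\|e\|_{\hat\Gamma''}$ for all $e$. This gives \eqref{eq:c1}. For $a\in\cA$ it gives
\[
\ip a{\Pi\xi}+\|\Pi^\top a\|_\Sigma\leq\max_{b'\in K'}\ip a{b+tb'}+t\|a\|_{\Gamma'}+(1-t)\|a\|_{\Gamma''}\leq\max_{b'\in K}\ip a{b'}+\|a\|_\Gamma.
\]
So $(\xi,\Sigma)$ is feasible for $\cP(K,\Gamma,\cA)$. Convexity, $\hat\Gamma''\preceq I$ and \eqref{eq:lift} yield
\begin{equation}\label{eq:V1}
V(\xi,\Sigma)\leq tV(\xi',\Sigma')+2\omega(b).
\end{equation}

Let $c_i$ be the squared norm of the $i$th column of $U$. Then $0\leq c_i\leq1$ and $\sum_i(1-c_i)=\tr(I-\Gamma'')$. The number $\log\frac{D_i}{tD_i+1-t}$ is at most $\log\frac1t$. By concavity of the logarithm, it is also at most $(1-t)\log D_i\leq(1-t)(D_i-1)$. Averaging these two bounds with weights $1-c_i$ and $c_i$, we get
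\begin{equation}\label{eq:V2}
\log\det\Sigma'-\log\det\Sigma\leq2\log\tfrac1t\,\tr(I-\Gamma'')+2(1-t)\sum_ic_i(D_i-1).
\end{equation}
The rows of $U$ have norm at most one, so the Cauchy--Schwarz inequality gives $\sum_ic_iD_i=\tr(UDU^\top)\leq\sum_j\sqrt{\Sigma'_{jj}}$. By \eqref{eq:Vlow},
\[
2\sum_ic_i(D_i-1)\leq V(\xi',\Sigma')+2\tr(I-\Gamma'').
\]
Substituting this into \eqref{eq:V2} and adding \eqref{eq:V1} proves the claim.
\end{proof}

\section{Small norms of composite gradients}
We first describe a procedure for one regularized problem. We then apply it to a sequence of such problems and derive the rates, and finally we prove the lower bound.

\subsection{One regularized problem}
The method maintains a point $y\in\operatorname{dom}g$, a model $m\leq\varphi$ that is a maximum of finitely many affine functions, a matrix $W\succeq0$, and a finite set $\cA$. None of these is ever reset. A \emph{stage} has a center $c$, a tilt $\pi\in\RR^n$ and two parameters $\sigma,\rho>0$. It works with
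\[
h(u):=\tfrac\sigma2\tn{u-c}^2-\ip\pi{u-c},\qquad\psi:=\varphi+h,
\]
and it is entered only when
\begin{equation}\label{eq:entry}
(m+h)(u)\geq\psi(y)+\tfrac\sigma4\tn{u-c}^2-172\,\sigma\rho^2\qquad\text{for all }u.
\end{equation}
Let $\chi(q):=q^2\min\{1,q/\kappa\}$. This function satisfies $a^2\chi(q)\leq\chi(aq)\leq a^3\chi(q)$ for $a\geq1$. Let $q(W,\sigma)$ be the least $q\in\{1,2,4,\dots\}$ with $r_W(\sigma\chi(q))\leq q$.

The stage sets $\delta:=172\,\sigma\rho^2$ and performs \emph{rounds} as long as $\delta>\sigma\rho^2/2$. As in level methods \cite{Lan15}, $\delta$ bounds the gap between $\psi(y)$ and the minimum of the regularized model. At its beginning, a round fixes
\[
q:=q(W,\sigma),\qquad\lambda:=\sigma\chi(q),\qquad\tau:=\frac{q\delta}{4\lambda},\qquad\beta:=\min(m+h).
\]
The following objects always refer to the current $m$ and $W$:
\[
Z:=\{u:(m+h)(u)\leq\beta+\delta/2\},\qquad K:=\frac{Z-c}{\sqrt\tau},\qquad B:=\lambda I+W,\qquad\Gamma:=\lambda B^{-1}.
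\]
The round repeats the following instructions.
\begin{enumerate}
\item If $\min(m+h)\geq\beta+\delta/4$ or $\psi(y)\leq\beta+3\delta/4$, end the round and use $3\delta/4$ as the next value of $\delta$. Otherwise, if $q(W,\sigma)\neq q$, end the round and keep $\delta$.
\item Let $(\xi,\Sigma)$ attain $\cP(K,\Gamma,\cA)$. Set
\[
v:=c+\sqrt\tau\,\Pi\xi,\qquad x:=(1-\tfrac1q)y+\tfrac1qv,
\]
and compute $x^+$, $G$ and $\ell$ from \eqref{eq:step} and \eqref{eq:ell}.
\item If \eqref{eq:test} fails, add $ww^\top$ from \eqref{eq:secant} to $W$ (a \emph{metric step}). If it holds, replace $m$ by $\max\{m,\ell\}$ and do one of the following:
\begin{itemize}
\item if $\psi(x^+)\leq\psi(y)-\delta/(8q)$, set $y:=x^+$ (a \emph{descent step});
\item otherwise, add $G$ to $\cA$ (a \emph{cut step}).
\end{itemize}
\end{enumerate}
Each step makes two oracle calls. When the rounds are over, the stage takes a minimizer $z$ of $m+h$ and a vector $\pi^+\in\partial m(z)\cap(-\partial h(z))$. It returns $(y,\pi^+)$.

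During a stage, $m$ does not decrease and $\psi(y)$ does not increase, so \eqref{eq:entry} remains true. By \eqref{eq:entry} and the first instruction, $\beta\leq\psi(y)\leq\beta+\delta$ throughout each round. Applying \eqref{eq:entry} to the points of $Z\cup\{y\}$ gives
\begin{equation}\label{eq:rad}
\tn{u-c}\leq33\rho\qquad\text{for all }u\in Z\cup\{y\}.
\end{equation}
Since $\rho^2/\tau\leq8\chi(q)/q=8\min\{q,q^2/\kappa\}$, we also have
\begin{equation}\label{eq:omega}
\omega(b)=O(q)\qquad\text{whenever }\tn b=O(\rho/\sqrt\tau).
\end{equation}

\begin{lemma}\label{lem:out}
The output of a stage satisfies $\psi(y)\leq\min\psi+\sigma\rho^2/2$ and
\begin{equation}\label{eq:out}
m(u)\geq\varphi(y)+\ip{\pi^+}{u-y}-\tfrac12\sigma\rho^2\ \text{ for all }u,\qquad
\tn{\pi^+-\pi}_*\leq\sigma(\tn{y-c}+\rho).
\end{equation}
\end{lemma}
\begin{proof}
At the end of the stage $\psi(y)-(m+h)(z)\leq\sigma\rho^2/2$, which gives the first claim. This gap is the sum of the two nonnegative numbers
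\[
\varphi(y)-m(z)-\ip{\pi^+}{y-z}\qquad\text{and}\qquad h(y)-h(z)+\ip{\pi^+}{y-z}.
\]
The bound on the first number, with $\pi^+\in\partial m(z)$, gives the lower bound on $m$. The vector $\pi-\pi^+$ is a subgradient of $\frac\sigma2\tn{\cdot-c}^2$ at $z$. Hence $\tn{\pi-\pi^+}_*=\sigma\tn{z-c}$ and $\ip{\pi-\pi^+}{z-c}=\sigma\tn{z-c}^2$. The second number is therefore at least $\frac\sigma2(\tn{y-c}-\tn{z-c})^2$, and so $\tn{z-c}\leq\tn{y-c}+\rho$.
\end{proof}

By a \emph{checkpoint} we mean the beginning of a round, or the end of a step after which the round goes on. At every checkpoint, $\min(m+h)<\beta+\delta/4$ and $r_W(\lambda)\leq q$. There we evaluate the potential function
\[
\cC:=\cP(K,\Gamma,\cA)+E_W(\lambda).
\]
Lemma \ref{lem:range}, together with \eqref{eq:rad} and \eqref{eq:omega}, gives
\begin{equation}\label{eq:Crange}
0\leq\cC\leq O(q)+2E_W(\lambda).
\end{equation}

\begin{lemma}\label{lem:round}
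A round has at most $2q$ descent steps. Between consecutive checkpoints of a round, $\cC$ does not decrease, and it increases by at least $\frac15$ in a metric step or a cut step.
\end{lemma}
\begin{proof}
Steps are taken only while $\beta+3\delta/4<\psi(y)\leq\beta+\delta$, which bounds the number of descent steps. Within a round, $K$ and $\Gamma$ shrink while $\cA$ and $W$ grow, so neither term of $\cC$ decreases. A metric step raises $E_W(\lambda)$ by at least $\log\frac32$, by Lemma \ref{lem:step}.

Consider a cut step, and let $u$ belong to the updated set $Z$. Then $(\ell+h)(u)\leq\psi(y)-\delta/4$, while $(\ell+h)(y)\leq\psi(y)$. Combining \eqref{eq:descent} at $u$ and at $y$ with weights $1/q$ and $1-1/q$ gives
\[
\psi(x^+)+\frac1q\ip G{u-v}+\frac12\|G\|^2_{B^{-1}}\leq\psi(y)-\frac\delta{4q}.
\]
Since $\psi(x^+)>\psi(y)-\delta/(8q)$, it follows that $G\neq0$ and
\[
\ip G{v-u}\geq\frac\delta8+\frac q2\|G\|^2_{B^{-1}}\geq\frac{\sqrt{q\delta}}2\|G\|_{B^{-1}}=\sqrt\tau\,\|G\|_\Gamma.
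\]
Theorem \ref{th:cut} now applies with $a=G$.
\end{proof}

\subsection{Accelerated norm minimization}
The complete method takes $\eps>0$ and $\kappa\geq1$ as inputs. It first lowers $\sigma$ until it finds a small approximate subgradient. It then raises $\sigma$ to turn that vector into an exact subgradient. The second phase follows the ideas of recursive regularization \cite{AZ18,LOZ23} and of the Br{\o}ndsted--Rockafellar theorem \cite{BR65}.

\begin{description}
\item[Start.] Apply Fact \ref{fact} at $x^0$, and call the resulting point and subgradient $y_0$ and $\pi_0$. Set $y:=y_0$, $m:=\varphi(y_0)+\ip{\pi_0}{\cdot-y_0}$, $W:=0$, $\cA:=\emptyset$, $\sigma_0:=\kappa L$ and $\rho_0:=\tn{\pi_0}_*/\sigma_0$. Below, $(y_j,\pi_j)$ denotes the output of stage $j$.
\item[Phase I.] For $j=0,1,\dots$, put $\bar\rho_j:=\max\{\rho_j,\frac12\tn{y_j-y_0}\}$. If $\sigma_j\bar\rho_j\leq\eps/72$, set $J:=j$ and go to Phase II. Otherwise run stage $j+1$ with center $y_0$, tilt $0$, $\sigma_{j+1}:=\sigma_j/4$ and $\rho_{j+1}:=\bar\rho_j$.
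\item[Phase II.] For $j=J,\dots,2J-1$, run stage $j+1$ with center $y_j$, tilt $\pi_j$, $\sigma_{j+1}:=4\sigma_j$ and $\rho_{j+1}:=\rho_j/8$.
\item[Finish.] Apply Fact \ref{fact} at $y_{2J}$ with $f-\ip{\pi_{2J}}\cdot$ in place of $f$, obtaining a point $\hat y$ and a subgradient $s$. Return $\hat y$ and $\hat s:=\pi_{2J}+s\in\partial\varphi(\hat y)$.
\end{description}

We check that every stage satisfies the entry condition \eqref{eq:entry}. The starting data satisfy \eqref{eq:out} with center $y_0$, tilt $0$ and parameters $\sigma_0,\rho_0$. Let $\sigma,\rho$ be the parameters of stage $j+1$. In Phase I we have $\tn{y_j-c}\leq2\rho$, and \eqref{eq:out} gives $\tn{\pi_j}_*\leq3\sigma_j\bar\rho_j=12\sigma\rho$. Therefore
\[
(m+h)(u)-\psi(y_j)\geq\tfrac\sigma2\tn{u-c}^2-12\sigma\rho(\tn{u-c}+2\rho)-4\sigma\rho^2\geq\tfrac\sigma4\tn{u-c}^2-172\,\sigma\rho^2.
\]
In Phase II, \eqref{eq:out} gives the stronger inequality
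\begin{equation}\label{eq:entry2}
(m+h)(u)-\psi(y_j)\geq\tfrac\sigma2\tn{u-y_j}^2-8\sigma\rho^2.
\end{equation}

The next lemma shows that little of the potential is lost between rounds, even when the objective changes.

\begin{lemma}\label{lem:transfer}
From the last checkpoint of a round with parameter $q$ to the beginning of the next round, in the same stage or the next one, $\cC$ decreases by at most $O(q)$.
\end{lemma}
\begin{proof}
Unprimed symbols refer to the first of these two checkpoints and primed symbols to the second, except that $y$ denotes the point held at the second. We have $m'\geq m$, $W'\succeq W$ and $\cA'\supseteq\cA$.

We first compare the parameters. Within a stage, Lemma \ref{lem:W}(i) gives $q'\in\{q,2q\}$. A round whose last step is a metric step keeps $\delta$, so $W'=W$ at a change of stage. In that case we use $q(W,\sigma)\leq q(W,\sigma/4)\leq2q(W,\sigma)$, which holds for every $\sigma$ because $\chi(2q)\geq4\chi(q)$. In all cases $q'/q\in[\frac12,2]$ and $\lambda'/\lambda\in[\frac14,8]$. By \eqref{eq:rad}, $\rho'/\rho\in[\frac18,17]$. Consequently $\delta'/\delta$ and $\tau'/\tau$ are bounded above and below by positive absolute constants.

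Next we compare the sets. By \eqref{eq:rad}, the points $y$ and $c'$ and all points of $Z'$ are within $O(\rho)$ of $c$ in the norm $\tn\cdot$. By \eqref{eq:out}, $\tn{\pi'-\pi}_*=O(\sigma\rho)$. For $u\in Z'$ we have $(m'+h')(u)\leq\varphi(y)+h'(y)+\delta'/2$, and hence
\[
(m+h)(u)\leq\psi(y)+\tfrac12\delta'+(h-h')(u)-(h-h')(y)\leq\beta+C_0\delta
\]
for an absolute constant $C_0\geq1$. A minimizer $z$ of $m+h$ has value below $\beta+\delta/4$. By convexity, $(1-\theta)z+\theta Z'\subseteq Z$ for $0<\theta\leq1/(4C_0)$. Fix an absolute constant $t\in(0,\frac1{15}]$ so small that $\theta:=t\sqrt{\tau/\tau'}$ always lies in this range. Then
\[
b+tK'\subseteq K,\qquad\text{where }b:=\big((1-\theta)z+\theta c'-c\big)/\sqrt\tau,
\]
and $\omega(b)=O(q)$ by \eqref{eq:omega}.

Finally we compare the metrics. Put $\Gamma'':=(I+2W/\lambda)^{-1}$, so that $\tr(I-\Gamma'')=r_W(\lambda/2)\leq2q$. For $a\geq0$ we have $15t(1+a)\leq8+a$, which implies
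\[
\frac t{1+a/8}+\frac{1-t}{1+2a}\leq\frac1{1+a}.
\]
Since $\Gamma'\preceq(I+W/(8\lambda))^{-1}$, this yields $t\Gamma'+(1-t)\Gamma''\preceq\Gamma$. Theorem \ref{th:dil} now gives
\[
\cP(K',\Gamma',\cA')\geq\cP(K',\Gamma',\cA)\geq\cP(K,\Gamma,\cA)-O(q).
\]
For the other term of $\cC$, Lemma \ref{lem:W}(ii) gives $E_{W'}(\lambda')\geq E_W(\lambda)-q\log8$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Under Assumption \ref{ass}, for any $\eps>0$ and $\kappa\geq1$, the method stops and returns $\hat y$ and $\hat s\in\partial\varphi(\hat y)$ with
\begin{equation}\label{eq:guar}
\|\hat s\|_p\leq\kappa^{1/p-1/2}\eps\quad\text{for all }p\in[2,\infty],\qquad\varphi(\hat y)-\bar\varphi\leq\eps R.
\end{equation}
It makes at most $C(N+\log\kappa)$ oracle calls, where $C$ is an absolute constant and $N\geq1$ is any integer with
\begin{equation}\label{eq:N}
\Lambda_N\min\Big\{\frac R\eps,\frac\Delta{\eps^2}\Big\}\leq N^2\min\Big\{1,\frac N\kappa\Big\}.
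\end{equation}
In particular, if $\kappa=k$ is an integer and $\eps\geq\eps_k$, it makes at most $2Ck$ calls.
\end{theorem}
\begin{proof}
Write $T:=\min\{R/\eps,\Delta/\eps^2\}$. Statements involving $R$ or $\Delta$ are needed only when that quantity is finite.

\emph{The range of $\sigma$.} By \eqref{eq:pg}, we have $\sqrt\kappa\rho_0\leq2R$, $\sigma_0\rho_0^2\leq2\Delta$, $\|y_0-x^*\|\leq R$ and $\varphi(y_0)\leq\varphi(x^0)$. In Phase I, we use Lemma \ref{lem:out} to compare $\psi(y_j)$ with $\psi(x^*)$ and with $\psi(y_0)$. This gives
\[
\tn{y_j-y_0}^2\leq\min\{R^2,2\Delta/\sigma_j\}+\rho_j^2.
\]
By induction, $\bar\rho_j\leq2R$ and $\sigma_j\bar\rho_j^2\leq2\Delta$. Phase I continues only when $\sigma_j\bar\rho_j>\eps/72$, so every stage that is started has $1/\sigma=O(T)$. By \eqref{eq:Lamprop} and \eqref{eq:N}, $\sigma_0T\leq\kappa e^NN^2$. Hence there are $O(N+\log\kappa)$ stages.

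\emph{The number of steps.} Fix any checkpoint. Let $S$ be the number of steps taken so far, and let $Q$ be the sum of the parameters $q$ over all rounds started so far. Let $W,q,\lambda,\sigma$ have their current values. Lemmas \ref{lem:round} and \ref{lem:transfer} and the bounds \eqref{eq:Crange} account for all steps except the last step of each round. Thus
\begin{equation}\label{eq:S}
S\leq O(Q)+10E_W(\lambda).
\end{equation}

Let $\sigma_*$ be the smallest value of $\sigma$ used so far. For a constant $\gamma\in(0,1]$ to be chosen, put $\lambda_*:=\Lambda_N/\gamma$ and $q_*:=\chi^{-1}(\lambda_*/\sigma_*)$. Since $1/\sigma_*=O(T)$ and $\Lambda_NT\leq\chi(N)$, we have $q_*=O(N/\sqrt\gamma)$. If $\lambda<\lambda_*$, then $q<q_*$ and $\lambda_*/\lambda\leq(q_*/q)^3$. So Lemma \ref{lem:W}(ii) gives, in every case,
\begin{equation}\label{eq:E}
E_W(\lambda)\leq E_W(\lambda_*)+3q\log_+(q_*/q)\leq E_W(\lambda_*)+3q_*.
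\end{equation}

A stage reduces $\delta$ at most $21$ times, and each of its other completed rounds doubles $q$. A stage with parameter $4^i\sigma_*$ therefore contributes $O(q(W,4^i\sigma_*))$ to $Q$. Each $i\geq0$ occurs in at most two stages. By the definition of $q(\cdot,\cdot)$,
\[
q(W,4^i\sigma_*)\leq2\max\big\{1,\ \chi^{-1}(2^{-i}\lambda_*/\sigma_*),\ r_W(2^i\lambda_*)\big\}\leq2\big(1+2^{-i/3}q_*+r_W(2^i\lambda_*)\big).
\]
Summing over the stages with Lemma \ref{lem:W}(ii) gives $Q=O(N+\log\kappa+q_*+E_W(\lambda_*))$. We combine this with \eqref{eq:S}, \eqref{eq:E} and Lemma \ref{lem:W}(iii) to get
\[
S\leq C_1\big(N/\sqrt\gamma+\log\kappa+\gamma S\big),
\]
where $C_1\geq1$ is absolute and does not depend on $\gamma$. The choice $\gamma=1/(2C_1)$ gives $S=O(N+\log\kappa)$ at every checkpoint. This proves both termination and the bound on the number of calls.

\emph{The output.} In Phase II, \eqref{eq:entry2} at $u=y_{j+1}$ gives $\tn{y_{j+1}-y_j}\leq4\rho_{j+1}$. Then \eqref{eq:out} gives $\tn{\pi_{j+1}-\pi_j}_*\leq5\sigma_{j+1}\rho_{j+1}$. The product $\sigma_j\rho_j$ is halved at each stage, and $\tn{\pi_J}_*\leq3\sigma_J\bar\rho_J$. Hence
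\[
\tn{\pi_{2J}}_*\leq8\sigma_J\bar\rho_J,\qquad\tn{y_{2J}-y_J}\leq\rho_J\leq2R.
\]
By \eqref{eq:out}, the point $y_{2J}$ minimizes $\varphi-\ip{\pi_{2J}}\cdot$ to within $\sigma_{2J}\rho_{2J}^2/2$, and $\sigma_{2J}=\kappa L$. By \eqref{eq:pg}, the proximal gradient mapping $G$ of the final step satisfies
\[
\sqrt\kappa\|G\|\leq\sigma_{2J}\rho_{2J}\leq\sigma_J\bar\rho_J.
\]
Since $\tn s_*\leq\sqrt\kappa\|G\|$, we obtain $\tn{\hat s}_*\leq9\sigma_J\bar\rho_J\leq\eps/8$. The first part of \eqref{eq:guar} follows from \eqref{eq:interp}.

The stopping rule gives $\sigma_J\bar\rho_J\leq\sigma_0\rho_0\leq2\sqrt\kappa LR$, so $\|\hat y-y_{2J}\|=\|G\|/L\leq2R$. Also $\tn{y_J-y_0}\leq3R$ and $\tn{y_0-x^*}\leq R$. Altogether $\tn{\hat y-x^*}\leq8R$, and so $\varphi(\hat y)-\bar\varphi\leq\ip{\hat s}{\hat y-x^*}\leq\eps R$.
\end{proof}

\begin{remark}\label{rem:Np}
Two consequences follow at once.
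\begin{itemize}
\item Given $p$ and $\eps$, run the method for $k=1,2,4,\dots$ with $\kappa=k$ and tolerance $k^{1/2-1/p}\eps$, and abandon a run that needs more than $2Ck$ calls. Any completed run gives $\|\hat s\|_p\leq\eps$, and a run with $k\geq N_p(\eps)$ is completed. The total cost is $O(N_p(\eps))$.
\item Suppose that $\varphi$ is $\mu$-strongly convex and that $s\in\partial\varphi(x^0)$ is known. Then $R\leq\|s\|/\mu$. Restarting with $\kappa=1$ and $\eps=\|s\|/2$ halves the subgradient norm in $O(\min\{N:2\Lambda_N\leq\mu N^2\})$ calls, without knowledge of $\mu$.
\end{itemize}
\end{remark}

The bounds \eqref{eq:CZ} hold for all $k$ with no tolerance given in advance. To obtain a statement of this kind, put $L_i:=0$ for $i>n$ and consider the power means
\[
L_{k,a}:=\Big(\frac1k\sum_{i=1}^kL_i^a\Big)^{1/a}\leq L\qquad(a>0).
\]

\begin{theorem}\label{th:any}
There is a deterministic method, given only $x^0$, $L$ and $g$, that after any $k\geq3$ oracle calls holds $y^k$ and $s^k\in\partial\varphi(y^k)$ with the following property. For all $a>0$ and $p\in[2,\infty]$,
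\[
\varphi(y^k)-\bar\varphi\leq C_a\frac{L_{k,a}R^2}{k^2},\qquad
\|s^k\|_p^2\leq C_a\min\Big\{\frac{L_{k,a}^2R^2}{k^{5-2/p}},\ \frac{L_{k,a}\Delta}{k^{3-2/p}}\Big\},
\]
where $C_a$ depends only on $a$. In particular, $a=1$ and \eqref{eq:Gs} give \eqref{eq:intro}.
\end{theorem}
\begin{proof}
Use two calls to compute $G_0:=\cG(x^0,1/L)$ and $(y_0,\pi_0)$. We may assume that $G_0\neq0$. Then perform epochs of $k=1,2,4,\dots$ calls. Epoch $k$ runs the method of Theorem \ref{th:main} from $x^0$ with $\kappa=k$ and the successive tolerances $\eps^{(j)}:=2^{-j}\sqrt k\|G_0\|$, $j=1,2,\dots$, until its calls are used up. It reports the last completed run. The pair $(y_0,\pi_0)$ satisfies \eqref{eq:guar} with tolerance $\eps^{(0)}$ and counts as run $0$.

Fix $a$ and an epoch $k$, and let $\tilde L:=L_{k,a}\max\{1,\sup_{z>0}z^{1/a}e^{-z}\}$. For every $j$,
\[
(L_1\cdots L_j)^{1/j}\leq L_{j,a}\leq\max\{1,k/j\}^{1/a}L_{k,a}.
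\]
Hence $\Lambda_N\leq(k/N)^{1/a}\tilde L$ for $N\leq k$. Put $\tilde\eps:=\min\{\tilde LR/k^2,(\tilde L\Delta)^{1/2}/k\}$ and $\theta:=1/(3+1/a)$. For $\eps=D\tilde\eps$ with $D\geq1$, we have $\min\{R/\eps,\Delta/\eps^2\}\leq k^2/(D\tilde L)$. So \eqref{eq:N} holds with $N=\lceil kD^{-\theta}\rceil$.

By \eqref{eq:pg} and $L\leq k^{1/a}\tilde L$, we have $\eps^{(0)}\leq2k^{5/2+1/a}\tilde\eps$. For $D_0\geq1$, the runs with $\eps^{(j)}\geq D_0\tilde\eps$ therefore cost at most $C_a'(kD_0^{-\theta}+\log^2(2k))$ calls in total, with $C_a'$ depending only on $a$. This is at most $k$ once $D_0$ and $k$ exceed constants depending only on $a$. The reported tolerance is then at most $2D_0\tilde\eps$. For the remaining values of $k$, the bound on $\eps^{(0)}$ suffices.

Thus \eqref{eq:guar} gives the claimed bounds, with index $k$, for the report of epoch $k$. After $k'\geq3$ calls, the last finished epoch has $k'/4\leq k\leq k'$, and $L_{k,a}\leq4^{1/a}L_{k',a}$. We take its report as $(y^{k'},s^{k'})$.
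\end{proof}

\subsection{A matching lower bound}
The next proof uses a resisting oracle \cite{NY83} and local smoothing \cite{GN15}; see also the nested cubes of \cite{OG26}. Here each coordinate is refined on its own scale, as many times as its eigenvalue permits. The output of a method is counted as its last query.

\begin{theorem}\label{th:lower}
Fix $L_1\geq\dots\geq L_n\geq0$ with $L_1>0$, numbers $R,\Delta\in(0,\infty]$ that are not both infinite, and an integer $M\geq1$. Let $g=0$, $x^0=0$ and $H=\diag(L_i)$. For every deterministic method, even one that knows these data, there is a function $f$ satisfying Assumption \ref{ass}(A), with a minimizer of norm at most $R$ and with $f(0)-\min f\leq\Delta$, such that the first $M$ queries $x^1,\dots,x^M$ satisfy
\[
\|\nabla f(x^t)\|_p\geq(6M)^{1/p-1/2}\eps_{6M}\qquad\text{for all }t\leq M\text{ and }p\in[2,\infty].
\]
In particular, $M$ queries cannot guarantee $\|\nabla f\|_p\leq\eps$ when $6M<N_p(\eps)$.
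\end{theorem}
\begin{proof}
Our function will not depend on coordinates with $L_i=0$, so assume that $H\succ0$. Put $\theta:=1/(4M)$, $\Lambda:=\Lambda_{3M}$ and
\[
w(\nu):=\min\Big\{\frac R{4\sqrt M},\ 2\sqrt{\frac{M\Delta}\nu}\Big\},\qquad\zeta:=\theta\Lambda w(\Lambda),\qquad\mu_t:=(1-2\theta)^{t-1}.
\]
Note that $\frac12\leq\mu_t\leq1$ for $t\leq M$. Each coordinate has a center $c_i$ and a width $w_i$, initially $0$ and $w(L_i)$. They define the function $Q_i(u):=\theta L_iw_i(|u_i-c_i|+w_i)$. Call coordinate $i$ \emph{available} if $\theta L_iw_i\geq\zeta$.

\emph{The oracle.} At the query $x^t$, choose an available $i$ that maximizes $Q_i(x^t)$, and a sign $e\in\{\pm1\}$ with $e(x_i^t-c_i)\geq0$. Define
\[
\ell_t(u):=\mu_t\theta L_iw_i\big(e(u_i-c_i)+w_i\big),
\]
and then replace $(c_i,w_i)$ by $(c_i-3ew_i,\,w_i/4)$. Answer with the value and the gradient at $x^t$ of
\[
f_t(x):=\min_u\big\{F_t(u)+\tfrac12\|x-u\|_H^2\big\},\qquad F_t:=\max\{0,\ell_1,\dots,\ell_t\}.
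\]
The final function is $f:=f_M$. As a Moreau envelope in the metric $H$, it satisfies (A).

If $L_i\geq\Lambda$, then $\theta L_iw(L_i)\geq\zeta\sqrt{L_i/\Lambda}$. So coordinate $i$ can be chosen more than $\log(L_i/\Lambda)/\log16$ times. By \eqref{eq:Lamprop} these numbers add up to $3M/\log16>M$. Hence an available coordinate always exists.

We record two properties of the construction. First, an update does not increase $Q_i$ at any point, because $\frac14(|u_i-c_i|+\frac{13}4w_i)\leq|u_i-c_i|+w_i$. Second, suppose that $\ell_t$ was built from $i,c_i,w_i,e$, and let $c_i'$ be any later center of that coordinate. All moves after the one at time $t$ add up to at most $w_i$, so $e(c_i-c_i')\geq2w_i$. Thus
\begin{equation}\label{eq:side}
\ell_t(u)\geq0\quad\Longrightarrow\quad e(u_i-c_i')\geq w_i.
\end{equation}

Let $c^*$ be the vector of final centers. By \eqref{eq:side}, all $\ell_t(c^*)<0$, so $f(c^*)=0=\min f$. At most $M$ coordinates of $c^*$ are nonzero and $|c_i^*|\leq4w(L_i)$, so $\|c^*\|\leq R$. By the first property, $f(0)\leq F_M(0)\leq\max_i\theta L_iw(L_i)^2\leq\Delta$.

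\emph{Consistency of the answers.} Fix $t$. Let $c_j,w_j,Q_j$ refer to the moment before the $t$th update, and let $i$ be the chosen coordinate. Let $u$ attain the minimum defining $f_t(x^t)$. Then $H(x^t-u)$ is a convex combination of the gradients of the pieces of $F_t$ that are active at $u$. Active pieces are nonnegative at $u$. By \eqref{eq:side}, an earlier active piece in coordinate $j$ has slope at most $\theta L_j|u_j-c_j|$ in absolute value. The slope of $\ell_t$ is at most $\theta L_iw_i$ in absolute value. Therefore
\[
|x_j^t-u_j|\leq\theta(|u_j-c_j|+w_j)\qquad\text{for all }j.
\]
It follows that $Q_j(u)\leq Q_j(x^t)+\theta Q_j(u)$. So $Q_j(u)\leq Q_i(x^t)/(1-\theta)$ for every available $j$, and
\[
\ell_t(u)\geq\mu_t\big(Q_i(x^t)-\theta Q_i(u)\big)\geq\frac{\mu_{t+1}}{1-\theta}Q_i(x^t)>0.
\]
Every later piece is at most $\mu_{t+1}Q_j$ for some available $j$, so it does not exceed $\ell_t$ at $u$. Thus $F_M(u)=F_t(u)$. Since $F_M\geq F_t$, the point $u$ also attains the minimum defining $f(x^t)$. Hence the answer given at $x^t$ is correct for $f$.

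\emph{The gradients.} Since $F_t(u)>0$, the gradient $\nabla f(x^t)$ is a convex combination of the gradients of active pieces among $\ell_1,\dots,\ell_t$. Each of these is a coordinate vector of length at least $\zeta/2$. By \eqref{eq:side}, those in coordinate $j$ all have the sign of $u_j-c_j^*$, so there is no cancellation. Thus $\|\nabla f(x^t)\|_1\geq\zeta/2$, and at most $M$ coordinates are nonzero. We conclude that
\[
\|\nabla f(x^t)\|_p\geq\frac\zeta2M^{1/p-1}=M^{1/p-1/2}\min\Big\{\frac{\Lambda R}{32M^2},\frac{\sqrt{\Lambda\Delta}}{4M}\Big\}\geq(6M)^{1/p-1/2}\eps_{6M}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{th:lower} and Remark \ref{rem:Np} together establish the complexity \eqref{eq:Np}.
\begin{itemize}
\item For $H=LI$ we have $\Lambda_k=Le^{-k/n}$. Taking $n=6M$ shows that the exponents $5-2/p$ and $3-2/p$ in Theorem \ref{th:any} are optimal. The same choice shows that the exponents $7-2/p$ and $4-2/p$ obtained under a trace bound are optimal.
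\item Let $g=0$ and $x^0=0$. If a method commutes with orthogonal changes of variables, as those of \cite{CZ22,KF21,LPR21,BA25,KRD26} do, one can rotate an instance so that its final gradient is a coordinate vector. The worst case of such a method in $\ell_p$ then equals its worst case in $\ell_2$. In high dimension, no such method can have an exponent above $4$.
\end{itemize}
\end{remark}

\section{Concluding remarks}
We determined the deterministic oracle complexity of finding a small subgradient of a composite convex function, for every $\ell_p$ norm with $p\geq2$ and every curvature spectrum. The same point has a small gap in function value. The constants in our analysis are large, and the auxiliary programs are assumed to be solved exactly. It would be useful to know whether the same rates can be reached with one Euclidean proximal mapping of $g$ per gradient. We also leave open whether Theorem \ref{th:any} holds with $\Lambda_{ck}$ in place of the power means for some constant $c>0$, whether the $\ell_p$ bounds extend to $\cG$ for nonseparable $g$, and whether randomization can lower the complexity.

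\section*{Appendix: Proofs of the basic lemmas}
\noindent\textbf{Proof of Lemma \ref{lem:step}.}
The vector $G$ is a subgradient of $\ell+h$ at $x^+$. If \eqref{eq:test} holds, then $(\ell+h)(x^+)\geq\psi(x^+)-\frac12\|G\|^2_{B^{-1}}$. Together with $\ip G{u-x^+}=\ip G{u-x}+\|G\|^2_{B^{-1}}$, this gives \eqref{eq:descent}.

If \eqref{eq:test} fails, put $d:=x^+-x$, which is nonzero. By convexity,
\[
\ip{\nabla f(x^+)-\nabla f(x)}d\geq f(x^+)-f(x)-\ip{\nabla f(x)}d>\tfrac12\|d\|_B^2.
\]
So $w$ is well defined, and the left side equals $\ip wd^2$. Therefore
\[
\frac{\det(B+ww^\top)}{\det B}=1+\|w\|^2_{B^{-1}}\geq1+\frac{\ip wd^2}{\|d\|_B^2}>\frac32,
\]
as claimed. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:W}.}
The monotonicity statements follow from $r_W(\lambda)=n-\tr(I+W/\lambda)^{-1}$ and the monotonicity of the determinant.

(i) Let $B=\lambda I+W$. By the Sherman--Morrison formula, adding $ww^\top$ raises $r_W(\lambda)$ by $\lambda\|B^{-1}w\|^2/(1+\|w\|^2_{B^{-1}})\leq1$. The second claim holds eigenvalue by eigenvalue.

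(ii) The first claim follows from $E_W'(\lambda)=-r_W(\lambda)/\lambda$ and monotonicity. For $a\geq0$ we have $\log\frac{1+a}{1+a/2}\geq\frac a{2(1+a)}$. Hence $r_W(\lambda)\leq2(E_W(\lambda)-E_W(2\lambda))$, and the second claim follows by telescoping.

(iii) Suppose first that $H\succ0$. Cocoercivity of the gradient \cite[Theorem 2.1.5]{Nes04}, applied in the norm $\|\cdot\|_H$, reads
\[
\|\nabla f(x^+)-\nabla f(x)\|^2_{H^{-1}}\leq\ip{\nabla f(x^+)-\nabla f(x)}{x^+-x}.
\]
Thus $\|w\|_{H^{-1}}\leq1$ for each vector \eqref{eq:secant}, and $\tr(H^{-1}W)\leq S$. In an orthonormal eigenbasis of $H$, write $W_{ii}=L_it_i$, so that $t_i\geq0$ and $\sum_it_i\leq S$. Hadamard's inequality gives, for any $\nu>0$,
\[
E_W(\nu/\gamma)\leq\sum_i\log\Big(1+\gamma t_i\frac{L_i}\nu\Big)\leq\sum_i\Big(\log_+\frac{L_i}\nu+\gamma t_i\Big)\leq\sum_i\log_+\frac{L_i}\nu+\gamma S.
\]
For singular $H$, apply this to $H+\eta I$ and let $\eta\downarrow0$. Taking $\nu=\Lambda_N$ and using \eqref{eq:Lamprop} finishes the proof. \qed

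\end{document}
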